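\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{On the Stability Region of the Four-Node Amplify-and-Forward Network: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Jose, Ying and Vishwanath that back-pressure achieves the stability region of a four-node amplify-and-forward network with finite-state i.i.d.\ fading and i.i.d.\ arrivals of finite variance. We give a short, self-contained proof. It rests on one identity: the weights of the two hops of a packet add up to its rate times the source backlog. The proof needs no auxiliary optimization problem and no construction of a policy with slack at every queue, and it yields explicit bounds on the average backlogs. It also corrects the statement at one point. The original proof assumes that a relay queue waiting for a fading state of probability zero stays empty, and we show that such a queue can diverge. All other queues are stable regardless, and deleting these queues costs no throughput.
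\end{abstract}

\section{Introduction}

An amplify-and-forward relay stores and retransmits a signal without decoding it. The rate of a stored packet is therefore fixed by the source, and the packet has to wait for the channel state for which it was encoded. For a network with two such relays, Jose, Ying and Vishwanath \cite{JYV09} introduced one virtual queue per encoding state, described the throughput region by flow constraints, and proposed a back-pressure algorithm that does not use the fading distribution. Their main theorem states that this algorithm stabilizes the queues at every arrival rate below the maximum of that region.

Back-pressure and its analysis by a quadratic Lyapunov function are due to Tassiulas and Ephremides \cite{TE92}. The now standard form of the analysis \cite{GNT06} compares the algorithm with a stationary policy under which every queue has strictly negative drift. In the relay network, the hypothesis supplies slack only at the source. To create slack at the relays, \cite{JYV09} sets up two optimization problems, proves that they have the same value, and mixes an optimal solution with a policy that drains the relays. The comparison is then made through the relaxation of a third problem, an integer program. The extension by Jose and Vishwanath \cite{JV10} to a different queue architecture takes the same route, and states the existence of the comparison policy as a lemma whose proof is omitted.

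We keep the Lyapunov function of \cite{JYV09} and remove these steps. Instead of seeking negative drift for each queue, we control one scalar, the maximum weight averaged over the fading. Measuring drift against the maximum weight is an old idea, which goes back to \cite{TE92}; see \cite[Sec.~3]{LTX26} for a recent use in single-hop switches. Summing the drift to bound time averages and proving the converse through empirical frequencies are also standard \cite{GNT06,N10}. What this paper adds is the following.
\begin{enumerate}
\item A direct proof of the theorem, with explicit bounds. A single inequality, read off from the flow constraints as they stand, both absorbs the arrivals and bounds the source queue. Each relay queue is bounded by the definition of a maximum. No lemma of \cite{JYV09} and no general stability theorem is used.
\item A treatment of relay queues whose second-hop state has probability zero. The proof in \cite{JYV09} asserts that the algorithm never feeds them. We give an example in which one of them tends to infinity, so they must be excepted from the theorem. We except nothing else, and we show that their expected lengths are $O(\sqrt t)$.
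\end{enumerate}

Section \ref{sec:model} recalls the model, and Section \ref{sec:rate} the throughput region. Section \ref{sec:main} contains the algorithm, the theorem and the example. Section \ref{sec:conclude} concludes, and the Appendix holds the proofs of the converse and of the theorem.

\section{System Model}
\label{sec:model}

The model is that of \cite{JYV09}. A source $s$ reaches a destination $d$ only through two relays $n\in\{1,2\}$. Time is slotted, and at most one hop is active in a slot: either the source sends a packet to both relays, or the relays jointly forward a packet. The assumptions are as follows.
\begin{enumerate}
\item The link gains $\vf[t]=[f_{s1},f_{s2},f_{1d},f_{2d}]$ in slot $t$ lie in a finite set $\cF^4$, and equal $\vf$ with probability $\pi_\vf$.
\item The numbers of bits $A[t]\ge0$ arriving at the source are identically distributed, with mean $\lambda$ and finite variance.
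\item The pair $(\vf[t],A[t])$ is independent of the history before slot $t$. The initial queue lengths are arbitrary constants.
\end{enumerate}
Each node has power at most $P$, and each receiver sees Gaussian noise of unit variance.

\section{Amplify-and-Forward Throughput Region}
\label{sec:rate}

A packet of \emph{type} $\vg\in\cF^4$ is encoded for the gains $(g_{s1},g_{s2})$ on the first hop and $(g_{1d},g_{2d})$ on the second. In fading state $\vf$, it can cross the first hop if $(\vf,\vg)\in I_s$ and the second if $(\vf,\vg)\in I_d$, where
\begin{align*}
I_s&=\{(\vf,\vg): g_{s1}=f_{s1},\ g_{s2}=f_{s2}\},\\
I_d&=\{(\vf,\vg): g_{1d}=f_{1d},\ g_{2d}=f_{2d}\}.
\end{align*}
The number of bits that it carries is
\begin{equation}
\label{eq:rate}
r_\vg=\max_{P_s,P_1,P_2\le P}
C\!\left(\frac{P_s(\sqrt{g_{s1}c_1}+\sqrt{g_{s2}c_2})^2}{c_1+c_2+1}\right),
\end{equation}
with $c_n=g_{nd}P_n/(g_{sn}P_s+1)$ and $C(x)=\frac12\log_2(1+x)$. This formula is needed only for the example in Section \ref{sec:main}.

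As in \cite{JYV09}, types of rate zero are discarded. The probability that a slot allows type $\vg$ to cross the second hop is
\[
p_\vg=\sum_{\vf:(\vf,\vg)\in I_d}\pi_\vf .
\]
Call a type of positive rate \emph{live} if $p_\vg>0$ and \emph{dead} if $p_\vg=0$. The relays keep a virtual queue for each type in a set $\cG$, which consists of all the live types and any selection of the dead ones. The architecture of \cite{JYV09} keeps them all.

Let $Q_s[t]$ be the number of bits at the source. Both relays receive and forward the same packets, so their queues of type $\vg$ have a common length $N_\vg[t]=Q_1^\vg[t]=Q_2^\vg[t]$. Sending a packet of type $\vg$ from the source removes $r_\vg$ bits from $Q_s$ and adds one to $N_\vg$. Forwarding it subtracts one from $N_\vg$. A scheduled transmission does not take place if its queue is too short, that is, if $Q_s[t]+A[t]<r_\vg$ or $N_\vg[t]=0$, respectively.

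A queue $X$ is \emph{strongly stable} if
\[
\overline X=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E X[t]<\infty .
\]
The \emph{stability region} is the closure of the set of $\lambda$ for which some policy makes all queues strongly stable. The \emph{throughput region} $\Lambda$ is the set of $r$ for which there are $a_\vf^\vg\ge0$ vanishing outside $I_s$, $b_\vf^\vg\ge0$ vanishing outside $I_d$, and $x_\vg$ with
\begin{align}
&\textstyle\sum_\vg r_\vg x_\vg=r, \label{eq:source}\\
&\textstyle\sum_\vf\pi_\vf a_\vf^\vg=\sum_\vf\pi_\vf b_\vf^\vg=x_\vg
&&\forall\vg, \label{eq:flow}\\
&\textstyle\sum_\vg(a_\vf^\vg+b_\vf^\vg)\le1 &&\forall\vf. \label{eq:time}
\end{align}
Here and below, $\vg$ ranges over $\cG$.

\begin{remark}
\label{rem:region}
Since $x_\vg\le p_\vg$, only live types contribute to (\ref{eq:source}), and the variables of all other types can be set to zero. Thus $\Lambda$ does not depend on the choice of $\cG$, and it is the region of \cite[Lemma~1]{JYV09}. By compactness and scaling, it is an interval $[0,r_{\max}]$.
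\end{remark}

\begin{lemma}
\label{lem:converse}
If some policy makes all queues strongly stable, then $\lambda\in\Lambda$.
\end{lemma}
\begin{IEEEproof}
A limit point of the expected transmission frequencies satisfies (\ref{eq:source})--(\ref{eq:time}). See Appendix~A.
\end{IEEEproof}

\section{Back-Pressure Algorithm and Stability Analysis}
\label{sec:main}

Given the queue lengths, the weights that \cite{JYV09} assigns to the first and second hops of type $\vg$ are
\[
u_\vg=r_\vg(Q_s-2r_\vg N_\vg),\qquad v_\vg=2r_\vg^2N_\vg .
\]

\noindent{\bf Back-pressure algorithm \cite{JYV09}:} In fading state $\vf$, schedule an action of largest weight among sending a type $\vg$ with $(\vf,\vg)\in I_s$ (weight $u_\vg$), forwarding a type $\vg$ with $(\vf,\vg)\in I_d$ (weight $v_\vg$), and idling (weight $0$). Ties are broken arbitrarily.

\smallskip
Put $R=\max_\vg r_\vg$, $B=\frac12(\E[A[0]^2]+3R^2)$ and
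\[
V=\tfrac12Q_s^2+\sum_\vg r_\vg^2N_\vg^2,
\]
which is half the Lyapunov function of \cite{JYV09}.

\begin{theorem}
\label{thm}
Let $\lambda+\epsilon\in\Lambda$ for some $\epsilon>0$, and put $\delta=\epsilon/(\lambda+\epsilon)$. Under the back-pressure algorithm, the following hold from every initial state.
\begin{enumerate}
\item[(i)] The source queue and the queues of every live type $\vg$ are strongly stable, with
\[
\overline{Q}_s\le\frac B\epsilon,\qquad
\overline{N}_\vg\le\frac{B}{2\delta p_\vg r_\vg^2}.
\]
For a dead type $\vg\in\cG$, we have $\E N_\vg[t]=O(\sqrt t)$.
\item[(ii)] If $\cG$ has no dead type, the expected one-slot drift of $V$ is at most $-1$ outside a compact set $K$ of queue states. The first time $\tau\ge1$ at which the state is in $K$ satisfies $\E\tau\le V[0]+B+1$.
\end{enumerate}
Moreover, for every fading distribution $\pi$, the stability region equals $\Lambda$.
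\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The theorem comes from the identity
\begin{equation}
\label{eq:key}
u_\vg+v_\vg=r_\vg Q_s .
\end{equation}
A flow satisfying (\ref{eq:flow}) uses the two hops of each type equally often. Its average weight is therefore its throughput times $Q_s$, whatever the relays hold, and the algorithm collects at least this much.

\begin{remark}
Negative drift outside a compact set is the property by which \cite{JYV09} establishes stochastic stability. Suppose that the queues form an irreducible Markov chain on a countable set with finitely many points in $K$. Then (ii) gives positive recurrence, since an irreducible chain is positive recurrent if the mean return time to some finite set is finite from each point of that set \cite[Ch.~I]{A03}. Recurrence of individual states cannot be asked for in general. With integer arrivals and a single irrational rate, a value of $Q_s$ never recurs once the source has sent another packet.
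\end{remark}

The following example shows that the exception for dead types is necessary. Let $P=1$ and $\cF=\{0,1\}$, and let the fading state always be $\vh=[1,0,1,0]$. The source can send exactly two types of positive rate, the live type $\vh$ and the dead type $\vg=[1,0,1,1]$, and we keep both in $\cG$. For both, the maximum in (\ref{eq:rate}) is attained at $P_s=P_1=1$, $P_2=0$, and equals $r=C(1/3)$. Hence $\Lambda=[0,r/2]$. Start with empty queues and take Poisson arrivals with $0<\lambda<r/2$. We claim that $N_\vg[t]\to\infty$ almost surely.

Since $N_\vg$ never decreases, it suffices to show, for each integer $k\ge1$, that the event $\{N_\vg[t]<k\text{ for all }t\}$ has probability zero. The source sends type $\vh$ only when $N_\vh\le N_\vg$, so on this event $N_\vh\le k$ at all times. Whenever $Q_s>4kr$, we then have $u_\vg>2kr^2\ge v_\vh$, and the source sends a packet. Almost surely, some burst of arrivals makes $Q_s>6kr$. The source then sends in $2k$ consecutive slots, which contradicts $N_\vg+N_\vh<2k$.

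\begin{remark}
There are no dead types if every pair of second-hop gains has positive probability. Otherwise, deleting them requires only the support of the second-hop fading, and the bounds in (i) hold even without that knowledge.
\end{remark}

\section{Conclusion}
\label{sec:conclude}

In the four-node amplify-and-forward network, the average maximum weight dominates the source queue and every live relay queue, and it also governs the Lyapunov drift. This gives the stability region and explicit backlog bounds without constructing a policy that has slack at the relays. The only queues left unbounded are those that can never be served, and these can indeed diverge under back-pressure.

\appendix

\subsection{Proof of Lemma \ref{lem:converse}}

By strong stability, the expected total queue length at time $T$ is bounded along some sequence $T\to\infty$. Let $T\pi_\vf a_\vf^\vg(T)$ be the expected number of slots $t<T$ in which the fading state is $\vf$ and the source sends a packet of type $\vg$. Define $b_\vf^\vg(T)$ in the same way for forwarded packets, and set both to zero if $\pi_\vf=0$. These nonnegative numbers vanish outside $I_s$ and $I_d$, respectively, and satisfy (\ref{eq:time}). Counting bits and packets gives
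\begin{align*}
\frac{\E Q_s[T]-Q_s[0]}{T}&=\lambda-\sum_{\vf,\vg}\pi_\vf a_\vf^\vg(T)\,r_\vg,\\
\frac{\E N_\vg[T]-N_\vg[0]}{T}&=\sum_\vf\pi_\vf\big(a_\vf^\vg(T)-b_\vf^\vg(T)\big).
\end{align*}
Along our sequence, the left sides tend to zero and the bounded vectors $(a(T),b(T))$ have a limit point. This point satisfies (\ref{eq:source})--(\ref{eq:time}) with $r=\lambda$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm}}

Fix the queue lengths. Let $w_\vf\ge0$ be the largest weight available in fading state $\vf$, and let $W=\sum_\vf\pi_\vf w_\vf$. Take any solution of (\ref{eq:source})--(\ref{eq:time}) with $r=\lambda+\epsilon$. Using (\ref{eq:time}), (\ref{eq:flow}), (\ref{eq:key}) and (\ref{eq:source}) in this order,
\begin{align}
W&\ge\sum_{\vf,\vg}\pi_\vf\big(a_\vf^\vg u_\vg+b_\vf^\vg v_\vg\big)\nonumber\\
&=\sum_\vg x_\vg(u_\vg+v_\vg)=(\lambda+\epsilon)Q_s. \label{eq:Ws}
\end{align}
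Also, $w_\vf\ge v_\vg$ whenever $(\vf,\vg)\in I_d$, so
\begin{equation}
\label{eq:Wr}
W\ge p_\vg v_\vg=2p_\vg r_\vg^2N_\vg .
\end{equation}

Consider a slot with fading state $\vf$ and $A$ arriving bits. Expanding the squares, the change $\Delta V$ in $V$ equals $AQ_s$ plus
\[
\begin{cases}
-u_\vg+\frac12(A-r_\vg)^2+r_\vg^2&\text{if type $\vg$ is sent},\\
-v_\vg+\frac12A^2+r_\vg^2&\text{if type $\vg$ is forwarded},\\
\frac12A^2&\text{if no packet moves}.
\end{cases}
\]
In the first two cases, the weight that appears is $w_\vf$. In the third, $w_\vf\le R^2$: idling and serving an empty relay queue have weight zero, and a source that is short of bits has $u_\vg\le r_\vg Q_s\le r_\vg^2$. So in all cases $\Delta V\le AQ_s-w_\vf+\frac12(A^2+3R^2)$. Averaging and applying (\ref{eq:Ws}),
\begin{equation}
\label{eq:drift}
\E[\Delta V\mid\text{history}]\le B+\lambda Q_s-W\le B-\delta W .
\end{equation}

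Let $\sigma$ be a bounded stopping time. Multiply (\ref{eq:drift}) for slot $t$ by the indicator of $\{t<\sigma\}$, which the history determines, take expectations and sum over $t$. All terms are integrable because the arrivals have finite variance, and we obtain
\begin{equation}
\label{eq:sum}
\E V[\sigma]+\delta\,\E\sum_{t<\sigma}W[t]\le V[0]+B\,\E\sigma .
\end{equation}

For (i), take $\sigma=T$. Then $\overline W\le B/\delta$, and the two bounds follow from (\ref{eq:Ws}) and (\ref{eq:Wr}). For any type, dead or live, $(r_\vg\E N_\vg[T])^2\le\E V[T]\le V[0]+BT$.

For (ii), let $K=\{\delta W\le B+1\}$. This set is closed, and it is bounded by (\ref{eq:Ws}) and (\ref{eq:Wr}). Outside $K$, the drift is at most $-1$ by (\ref{eq:drift}). Taking $\sigma=\min(\tau,T)$ in (\ref{eq:sum}) gives $(B+1)(\E\sigma-1)\le V[0]+B\,\E\sigma$, that is, $\E\sigma\le V[0]+B+1$. Now let $T\to\infty$.

Finally, by (i) and Remark \ref{rem:region}, the algorithm run on the live types alone makes all queues strongly stable for every $\lambda<r_{\max}$, and idling does so for $\lambda=0$. By Lemma \ref{lem:converse}, no policy does so for $\lambda>r_{\max}$. The stability region is therefore $\Lambda$. \hfill\IEEEQED

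\end{document}
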